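# Benders Decomposition for Variational Inequalities without Boundedness Assumptions on the Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theorem of Luna, Sagastizábal and Solodov for Benders decomposition of variational inequalities assumes that six of the generated sequences are bounded. We remove these assumptions for the same algorithm, when the subproblems are uniformly regularized and the approximations satisfy a continuity and linear growth condition, met by the constant and proximal choices. If the mapping is maximally monotone and the relative interior of its domain meets the feasible set, every cluster point of the primal iterates is a solution. If the solution set is also nonempty and bounded, the primal iterates are bounded and approach it, however the master solutions are selected. Under an additional error bound, and with Lipschitz inverse approximations, only $O(\log(1/\varepsilon))$ iterations have error above $\varepsilon$; the constant depends on the dimension. An example shows that equicontinuity on compact sets, used in the earlier theorem, cannot replace the growth condition. We also give results for nonmonotone mappings and, after rescaling the cuts, for unbounded solution sets.

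**Keywords** Variational inequalities · Benders decomposition · Dantzig–Wolfe decomposition · maximal monotonicity · error bounds

**Mathematics Subject Classification (2020)** 90C33 · 65K15 · 49M27

## 1 Introduction

Benders decomposition [2] is designed for problems that become easy once some coupling variables are fixed. A *master* program proposes values for these variables, and a *subproblem* answers with a cut, which is appended to the master. For linear programs there are finitely many relevant cuts. For nonlinear problems, finiteness is traditionally replaced by compactness, as in Kelley's method [9]: each cut excludes the current iterate, and a bounded sequence cannot be excluded by a fixed margin infinitely often.

We are interested in the variational inequality $\mathrm{VI}(T,S)$, which for a set-valued mapping $T$ and a closed convex set $S$ asks for

$$\bar y\in S\ \text{ and }\ \bar v\in T(\bar y)\quad\text{such that}\quad\langle\bar v,y-\bar y\rangle\ge0\ \text{ for all }y\in S.$$

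Luna, Sagastizábal and Solodov [13] obtained a broad family of Benders methods for such problems from their Dantzig–Wolfe scheme [12]. In this family compactness is not built in. The subproblems are posed on a cone, the master is posed on an unbounded polyhedron, and master solutions need not be unique. Accordingly, [13, Theorem 1] proves convergence for those runs whose iterates happen to be bounded. This cannot be verified before the method is run. We shall see that it can fail even for a smooth, strictly convex program with a unique solution and a Slater point.

Our purpose is to replace that hypothesis by conditions on the problem and on the approximations chosen by the user.

Section 2 describes the setting, the related literature and our contributions. Sections 3 and 4 derive the relations satisfied by the subproblem and by the master program, respectively. Section 5 contains the algorithm, the convergence theorems and the examples. Section 6 concludes.

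Some notation and terminology follow. Norms are Euclidean, $N_S$ is the normal cone to $S$, and ri, dom and ran denote relative interior, domain and range. A mapping is *outer semicontinuous* if its graph is closed, *locally bounded* if it maps bounded sets to bounded sets, and *polyhedral* if its graph is a finite union of polyhedra. It is *$c$-strongly monotone* if $\langle v-v',y-y'\rangle\ge c\|y-y'\|^2$ for all $(y,v)$ and $(y',v')$ in its graph. The letter $\kappa$ denotes a positive constant, independent of the iteration indices, which may change from line to line.

## 2 Primal-dual framework and previous work

Let $F:\mathbb R^n\rightrightarrows\mathbb R^n$, $G:\mathbb R^m\rightrightarrows\mathbb R^m$, $C=[A\ B]\in\mathbb R^{p\times(n+m)}$ and $d\in\mathbb R^p$. Writing $y=(x,z)$, the problem is

$$\mathrm{VI}(F_P,S_P),\qquad F_P(y)=F(x)\times G(z),\qquad S_P=\{y:Cy\le d\}.\tag{1}$$

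Its solution set is denoted by $Y^*$, and its Karush–Kuhn–Tucker (KKT) mapping is

$$\Psi(y,\mu)=\big(F_P(y)+C^\top\mu\big)\times\big(d-Cy+N_{\mathbb R^p_+}(\mu)\big).$$

As the constraints are linear, $a\in(F_P+N_{S_P})(y)$ if and only if $(a,0)\in\Psi(y,\mu)$ for some $\mu$. In particular, $Y^*$ is the projection of $Z^*=\Psi^{-1}(0)$.

The dual variables are $u=(v,\mu)$, where $v=(w,\zeta)\in\mathbb R^n\times\mathbb R^m$. Put

$$K=\{u:\ w+A^\top\mu=0,\ \mu\ge0\},\qquad\rho(u)=\zeta+B^\top\mu .$$

The dual problem of [13] is $\mathrm{VI}(F_D,S_D)$, where $F_D(u)=F_P^{-1}(v)\times\{d\}$ and

$$S_D=\{u\in K:\rho(u)=0\}=\{(-C^\top\mu,\mu):\mu\ge0\}.$$

Benders methods for variational inequalities go back to Lawphongpanich and Hearn [11]. Fuller and Chung [5] derived one by dualizing Dantzig–Wolfe decomposition. The framework of [13] added set-valued mappings, regularization and approximations, and is the closest work to ours. The Dantzig–Wolfe approach has since been extended to quasi-variational inequalities [8]. The general column generation theory of [10] and the recent Frank–Wolfe analyses [6,7] concern compact feasible sets. Splitting methods such as [3] obtain bounded iterates from Fejér monotonicity, which the Benders master does not enforce. We know of no earlier result that derives boundedness, or a convergence rate, for the method of [13] from assumptions on the data.

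To conclude that cluster points solve (1), the three items of [13, Theorem 1] together assume that the six sequences $\{x_M^k\}$, $\{z_M^k\}$, $\{\theta_M^k\}$, $\{x_S^k\}$, $\{z_S^k\}$, $\{\mu_S^k\}$, defined below, are bounded. Under conditions (A1) and (A2) of Section 3 on the subproblems, we obtain the following.

First, suppose that $F$ and $G$ are maximally monotone and

$$S_P\cap\operatorname{ri}\operatorname{dom}F_P\ne\emptyset.\tag{CQ}$$

Then all six assumptions can be deleted. For everywhere defined mappings, (CQ) is just feasibility.

Second, if $Y^*$ is also nonempty and bounded, boundedness of the primal iterates becomes a conclusion. No Slater condition or strong monotonicity of $F_P$ is needed.

Third, if in addition an error bound and the Lipschitz form of (A2) hold, the number of inaccurate iterations is logarithmic, even when solutions are not unique. These three statements form Theorem 1.

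Finally, for nonmonotone outer semicontinuous mappings, one of the six assumptions suffices, and none is needed for locally bounded coercive mappings (Theorem 2). For monotone problems that are merely solvable, a rescaling of the cuts drives the KKT residual to zero under the Lipschitz form of (A2) (Theorem 3).

We use the following facts about a maximally monotone mapping $T$ in finite dimensions. Let $\mathcal L$ be the subspace parallel to the affine hull of $\operatorname{dom}T$.

**(F1)** The graph of $T$ is closed, $T(y)+\mathcal L^\perp=T(y)$, and $\operatorname{ri}\operatorname{ran}T=\operatorname{ri}\operatorname{conv}\operatorname{ran}T$. If $\operatorname{dom}T$ is bounded, $T$ is surjective. If $T^{-1}(0)$ is nonempty and bounded, then $0\in\operatorname{int}\operatorname{ran}T$. See [16, Chapter 12].

**(F2)** If a polyhedron $S$ meets $\operatorname{ri}\operatorname{dom}T$, then $T+N_S$ is maximally monotone. To see this, translate a common point to the origin, apply the sum theorem [15, Theorem 1] within $\mathcal L$, and use $N_{S\cap\mathcal L}=N_S+\mathcal L^\perp$ on $S\cap\mathcal L$.

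The error bound needed for the rate is the following.

**(EB)** There are $\kappa_0,\varepsilon_0>0$ such that $\operatorname{dist}((y,\mu),Z^*)\le\kappa_0\|b\|$ whenever $b\in\Psi(y,\mu)$, $\|b\|\le\varepsilon_0$ and $\operatorname{dist}(y,Y^*)\le\varepsilon_0$.

If $F,G$ are polyhedral and $Y^*\neq\emptyset$, Robinson's theorem [14] gives (EB), even without the restriction on $\operatorname{dist}(y,Y^*)$.

It also holds if $S_P\neq\emptyset$ and $F_P$ is Lipschitz and strongly monotone on the whole space. Indeed, let $\bar y$ be the solution and $D=\operatorname{dist}((y,\mu),Z^*)$. Replacing $F_P(y)$ by $F_P(\bar y)+y-\bar y$ leaves $Z^*$ unchanged, so the polyhedral case gives $D\le\kappa(\|b\|+\|y-\bar y\|)$ for small $\varepsilon_0$. Strong monotonicity gives $\|y-\bar y\|^2\le\kappa\|b\|D$. Together these imply $D\le\kappa\|b\|$.

## 3 The Benders subproblem

At iteration $k$ we are given $u_M^k\in S_D$, $y_M^k\in F_P^{-1}(v_M^k)$ and $\theta_M^k\in\mathbb R^m$. One chooses positive semidefinite matrices $Q_k,R_k,P_k$, and approximations $F_k,G_k$ such that

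$$x_M^k\in F_k^{-1}(w_M^k)\subset F^{-1}(w_M^k),\qquad z_M^k\in G_k^{-1}(\zeta_M^k)\subset G^{-1}(\zeta_M^k).$$

The subproblem is

$$\mathrm{VI}(\hat F_D^k,K),\qquad
\hat F_D^k(u)=\begin{bmatrix}F_k^{-1}(w)+Q_k(w-w_M^k)\\ G_k^{-1}(\zeta)-z_M^k-\theta_M^k+R_k(\zeta-\zeta_M^k)\\ d-B(z_M^k+\theta_M^k)+P_k(\mu-\mu_M^k)\end{bmatrix}.\tag{2}$$

Its solution is $u_S^{k+1}$, with associated elements $x_S^{k+1}\in F_k^{-1}(w_S^{k+1})$ and $z_S^{k+1}\in G_k^{-1}(\zeta_S^{k+1})$. Primal forms of (2), which avoid the inverses and decompose along scenarios, are given in [13, Section 3].

Let $\delta^k=u_S^{k+1}-u_M^k$ and $\tau_k=\|\delta^k\|$. The subscripts $w,\zeta,\mu$ select blocks of a vector. Our conditions are the following.

**(A1)** The matrices $Q_k,R_k,P_k$ are bounded, and all the mappings $\hat F_D^k$ are $c$-strongly monotone for some $c>0$.

**(A2)** $\|y_S^{k+1}-y_M^k\|\le\omega(\tau_k)$ for all $k$, where $\omega(t)\to\omega(0)=0$ as $t\downarrow0$, and $\omega(t)\le L(1+t)$ for all $t\ge0$.

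We write **(A2′)** for the case $\omega(t)=Lt$.

These conditions can be enforced in advance. Condition (A1) holds for monotone approximations and bounded, uniformly positive definite matrices. Condition (A2′) holds whenever $F_k^{-1}$ and $G_k^{-1}$ are single-valued and uniformly Lipschitz. This covers the following choices from [13], and their analogues for $G$:

- the constant approximation $F_k^{-1}\equiv x_M^k$, which is available for every $F$;
- the proximal approximations $F_k(x)=F_{Pk}(x)+U_k(x-x_M^k)$, with $F_{Pk}$ maximally monotone and $U_k$ uniformly positive definite, including $F_{Pk}=F$ when $F$ is maximally monotone;
- the exact choice $F_k=F$, when $F$ is maximally and strongly monotone.

Define

$$e^k=\big(x_S^{k+1}-x_M^k+Q_k\delta^k_w,\ \ z_S^{k+1}-z_M^k+R_k\delta^k_\zeta,\ \ P_k\delta^k_\mu\big),$$

$$q^k=d-Cy_M^k,\qquad r^k=q^k-Ae^k_w-Be^k_\zeta+e^k_\mu,$$

and the linear function

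$$\ell_k(u)=\langle q^k,\mu\rangle-\langle\theta_M^k,\rho(u)\rangle .$$

The convergence gap of [13] is $\Delta_k=\ell_k(\delta^k)$.

**Proposition 1** *Under (A1) and (A2), the following relations hold:*

$$\|\theta_M^k\|\le\|e^k\|\le\omega(\tau_k)+\kappa\tau_k,\tag{3}$$

$$0\le r^k\perp\mu_S^{k+1}\ge0,\qquad\|r^k-q^k\|\le\kappa\|e^k\|,\tag{4}$$

$$\ell_k(u)=\langle r^k,\mu\rangle-\langle e^k,u\rangle\quad\text{for all }u\in K,\tag{5}$$

$$-\Delta_k=\langle r^k,\mu_M^k\rangle+\langle e^k,\delta^k\rangle\ \ge\ \langle e^k,\delta^k\rangle\ \ge\ c\tau_k^2,\tag{6}$$

$$\big(C^\top\delta^k_\mu,\ q^k-r^k\big)\in\Psi(y_M^k,\mu_S^{k+1}).\tag{7}$$

*Proof* The vector $g^k=(x_M^k,-\theta_M^k,d-B(z_M^k+\theta_M^k))$ belongs to $\hat F_D^k(u_M^k)$. The element of $\hat F_D^k(u_S^{k+1})$ that solves (2) is $g^k+e^k$. Hence $\langle e^k,\delta^k\rangle\ge c\tau_k^2$ by (A1).

Since $\zeta$ is free in $K$, the second block of $g^k+e^k$ vanishes. Thus $e^k_\zeta=\theta_M^k$, and (3) follows from (A1) and (A2).

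For $u\in K$, substituting $w=-A^\top\mu$ gives $\langle g^k,u\rangle=\ell_k(u)$ and $\langle g^k+e^k,u\rangle=\langle r^k,\mu\rangle$. This proves (5). It also shows that $\mu_S^{k+1}$ minimizes $\langle r^k,\cdot\rangle$ over $\mathbb R^p_+$, which with the definition of $r^k$ gives (4).

Applying (5) to $u_S^{k+1}$ and $u_M^k$ yields (6). Finally, (7) follows from $-C^\top\mu_M^k\in F_P(y_M^k)$ and $-r^k\in N_{\mathbb R_+^p}(\mu_S^{k+1})$. □

The support of $\mu_S^{k+1}$ will be called the *type* of the index $k$. There are at most $2^p$ types. By (4),

$$\langle r^j,\mu_S^{k+1}\rangle=0\quad\text{whenever $j$ and $k$ have the same type.}\tag{8}$$

## 4 The Benders master program

Given $u_S^0\in S_D$ and $u_S^1,\dots,u_S^k\in K$, the $k$th master program is the variational inequality in $(y,\beta,\theta)$ with mapping $F_P(y)\times\{-1\}\times\{0\}$ and constraints

$$\langle\mu_S^i,Cy-d\rangle+\langle\rho(u_S^i),\theta\rangle+\beta\le0,\qquad i=0,\dots,k.\tag{9}$$

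Let $(y_M^k,\beta_k,\theta_M^k)$ be any solution, with any multipliers $\alpha_i\ge0$, and set $u_M^k=\sum_i\alpha_iu_S^i$. The KKT conditions give $\sum_i\alpha_i=1$, $u_M^k\in S_D$, $v_M^k\in F_P(y_M^k)$ and

$$\beta_k=\langle q^k,\mu_M^k\rangle=\ell_k(u_M^k)\le\ell_k(u_S^i),\qquad i=0,\dots,k.\tag{10}$$

The algorithm starts with $u_M^0=u_S^0$, so (10) also holds for $k=0$ if we put $\beta_0=\ell_0(u_M^0)$.

**Proposition 2** *Under (A1) and (A2), the following holds.*

1. *For all $k$,*
$$\beta_k\le\kappa(1+\|y_M^k\|).\tag{11}$$
2. *If $k<j$ have the same type, then*
$$\beta_j\le-\langle e^j,u_S^{k+1}\rangle,\qquad\text{equivalently,}\qquad\langle r^j,\mu_M^j\rangle+\langle e^j,u_S^{k+1}-u_M^j\rangle\le0.\tag{12}$$
*In particular, $\beta_j\le\kappa\|e^j\|$ for all large $j$.*
3. *If $(a,0)\in\Psi(y,\mu)$ and $v=a-C^\top\mu$, then*
$$\langle v_M^k-v,y_M^k-y\rangle+\langle a,y_M^k-y\rangle\le\beta_k-\langle q^k,\mu\rangle.\tag{13}$$

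*Proof* For item 1, take $i=0$ in (10) and use $\rho(u_S^0)=0$.

For item 2, write (10) at iteration $j$ with $i=k+1$, and apply (5) and (8). The last assertion follows by taking $k$ to be the first index of each type.

For item 3, let $q=d-Cy$, so that $0\le q\perp\mu$. The left side of (13) equals

$$\langle\mu-\mu_M^k,q-q^k\rangle=\beta_k-\langle q^k,\mu\rangle-\langle q,\mu_M^k\rangle,$$

and $\langle q,\mu_M^k\rangle\ge0$. □

The improvement from (11) to (12) is central to the analysis. Apart from finitely many iterations, $\beta_j$ is bounded in terms of the subproblem step alone, however large $y_M^j$ may be.

## 5 The algorithm and its convergence analysis

The following is Algorithm 2 of [13], in our notation.

**Algorithm 1 (Benders decomposition)**

1. Take $u_M^0=u_S^0\in S_D$, $y_M^0\in F_P^{-1}(v_M^0)$ and $\theta_M^0\in\mathbb R^m$. Let $k=0$.
2. **Subproblem.** Select the approximations and matrices, and solve (2) to obtain $u_S^{k+1}$ and $y_S^{k+1}$.
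3. **Master.** Add the cut given by $u_S^{k+1}$ to (9), and solve the master to obtain $y_M^{k+1}$, $\theta_M^{k+1}$ and $u_M^{k+1}$.
4. Increase $k$ by one and return to Step 2.

All statements below concern an arbitrary infinite run. The existence of runs is addressed in Remark 1.

### 5.1 Preliminary estimates

The first lemma is a normalized form of the double limit argument in [9,13]. It does not require the steps $s^k$ to be bounded.

**Lemma 1** *Let $\{a^k\}$ and $\{b^k\}$ be bounded sequences in $\mathbb R^N$, indexed by an infinite set. Suppose that $s^k\in\mathbb R^N$, $t_k>0$ and $\gamma>0$ satisfy*

$$\|s^k\|\le\kappa t_k,\qquad\langle a^k,s^k\rangle\ge\gamma t_k,\qquad\langle a^j,b^k+s^k-b^j\rangle\le0\quad(k<j).$$

*Then $\inf_kt_k=0$.*

*Proof* Pass to a subsequence with $a^k\to a$ and $b^k\to b$. Letting $j\to\infty$ gives $\langle a,s^k\rangle\le\langle a,b-b^k\rangle$. Therefore $(\gamma-\kappa\|a^k-a\|)t_k\le\langle a,b-b^k\rangle\to0$. □

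The second lemma uses the basis exchange by which Awerbuch and Kleinberg [1] construct barycentric spanners.

**Lemma 2** *Let $D,\kappa_1\ge1$ and $c>0$. Suppose that $X^1,\dots,X^t,a^1,\dots,a^t\in\mathbb R^N$ have norm at most $D$ and satisfy*

$$\langle a^j,X^j\rangle\ge c,\qquad-\kappa_1\le\langle a^j,X^k\rangle\le0\quad(k<j).$$

*Then $t\le(1+2N\log_2D)\big(1+(1+4N\kappa_1/c)^N\big)$.*

*Proof* Start with the standard basis divided by $D$, and examine $X^1,X^2,\dots$ in order. If some coordinate of $X^j$ in the current basis exceeds 2 in absolute value, replace the corresponding basis vector by $X^j$. Each exchange more than doubles the absolute determinant of the basis, which starts at $D^{-N}$ and never exceeds $D^N$. So there are at most $2N\log_2D$ exchanges.

Consider a block of consecutive indices without an exchange. The coordinate vectors $\lambda^j$ of its points lie in $[-2,2]^N$. For $j$ in the block, each basis vector is an initial one or an earlier $X^i$, so its inner product with $a^j$ is at most $\kappa_1$ in absolute value. Thus, for $k<j$ in the block,

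$$c\le\langle a^j,X^j-X^k\rangle\le N\kappa_1\|\lambda^j-\lambda^k\|_\infty .$$

Comparing volumes of cubes, the block has at most $(1+4N\kappa_1/c)^N$ elements. Adding up blocks and exchanges gives the claim. □

Without a Slater condition, we have no immediate bound on the multipliers. We therefore work with the coefficients of the cuts. Fix $y^\circ\in S_P$ and a subspace $\mathcal L$ such that

$$\operatorname{dom}F_P\subset y^\circ+\mathcal L,\qquad F_P(y)+\mathcal L^\perp=F_P(y)\ \text{ for all }y.\tag{14}$$

The whole space always qualifies. With $\Pi$ the orthogonal projection onto $\mathcal L$, define

$$\Lambda u=\big(\langle d-Cy^\circ,\mu\rangle,\ -\Pi C^\top\mu,\ \rho(u)\big),\qquad h^k=(1,\ y_M^k-y^\circ,\ -\theta_M^k).$$

Then $\ell_k(u)=\langle h^k,\Lambda u\rangle$. Setting $\pi_k=\langle d-Cy^\circ,\mu_M^k\rangle\ge0$, we have

$$\Lambda u_M^k=(\pi_k,\Pi v_M^k,0),\qquad\beta_k=\pi_k+\langle\Pi v_M^k,y_M^k-y^\circ\rangle.\tag{15}$$

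**Proposition 3** *Assume (A1), (A2) and (14), and let $F_P$ be outer semicontinuous. Suppose that $y_M^k$ and $\Pi v_M^k$ are bounded along an infinite index set $\mathcal N$. Then $\tau_k$, $e^k$ and $\Delta_k$ tend to zero along $\mathcal N$, and every cluster point of $\{y_M^k\}_{k\in\mathcal N}$ solves (1).*

*Proof* All indices are taken in $\mathcal N$. By (11) and (15), $\Lambda u_M^k$ is bounded.

Suppose that $\tau_k\ge\varepsilon>0$ on an infinite subset. On that subset $a^k=-h^k/\tau_k$ is bounded, by (3) and the linear growth of $\omega$. Take $b^k=\Lambda u_M^k$, $s^k=\Lambda\delta^k$ and $t_k=\tau_k$. By (6), $\langle a^k,s^k\rangle=-\Delta_k/\tau_k\ge c\tau_k$, and (10) gives the last hypothesis of Lemma 1. That lemma contradicts $\tau_k\ge\varepsilon$.

Hence $\tau_k\to0$ and $e^k\to0$. Then $h^k$ is bounded and $\Delta_k=\langle h^k,\Lambda\delta^k\rangle\to0$.

Let $\bar y$ be a cluster point. Pass to a subsequence of a single type $J$ on which $y_M^k\to\bar y$ and $\Pi v_M^k\to\hat v$. By (14) and outer semicontinuity, $\hat v\in F_P(\bar y)$. By (4), $r^k\to d-C\bar y$, so this vector is nonnegative and vanishes on $J$. Moreover,

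$$-\Pi C^\top\mu_S^{k+1}=\Pi v_M^k-\Pi C^\top\delta_\mu^k\to\hat v .$$

Finitely generated cones are closed, so $\hat v=-\Pi C^\top\bar\mu$ for some $\bar\mu\ge0$ supported in $J$. By (14), $-C^\top\bar\mu\in F_P(\bar y)$. Thus $(\bar y,\bar\mu)\in Z^*$. □

**Proposition 4** *Assume (A1), (A2) and (CQ), and let $F,G$ be maximally monotone. Suppose that*

$$\|y_M^k\|\le\kappa(1+\tau_k)\tag{16}$$

*along an infinite index set $\mathcal N$. Then $y_M^k$ is bounded along $\mathcal N$, and the conclusions of Proposition 3 hold.*

*Proof* Take $y^\circ$ from (CQ), and let $\mathcal L$ be parallel to the affine hull of $\operatorname{dom}F_P$. Then (14) holds by (F1).

Choose an orthonormal basis $\{f_i\}$ of $\mathcal L$, a number $\gamma>0$ with $y^\circ\pm\gamma f_i\in\operatorname{dom}F_P$, and one value of $F_P$ at each of these points. Monotonicity gives

$$\langle\Pi v_M^k,y_M^k-y^\circ\rangle\ge\gamma|\langle v_M^k,f_i\rangle|-\kappa(1+\|y_M^k\|)\quad\text{for all }i.$$

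Together with (11), (15) and $\pi_k\ge0$, this yields

$$|\beta_k|+\|\Lambda u_M^k\|\le\kappa(1+\|y_M^k\|)\quad\text{for all }k.\tag{17}$$

(If $\mathcal L=\{0\}$, (17) follows directly from (11) and (15).)

Suppose that $\tau_k\to\infty$ along a subsequence of $\mathcal N$. By (3), (16) and (17), the quantities $\|h^k\|$, $|\beta_k|$ and $\|\Lambda u_S^{k+1}\|$ are at most $\kappa\tau_k$ along it. Refine the subsequence so that $h^k/\tau_k\to h$.

For $k<j$ in the subsequence, (10) gives $\langle h^j,\Lambda u_S^{k+1}\rangle\ge\beta_j\ge-\kappa\tau_j$. Dividing by $\tau_j$ and letting $j\to\infty$, we obtain

$$\langle h,\Lambda u_S^{k+1}\rangle\ge-\kappa,$$

with $\kappa$ independent of $k$. On the other hand, (6) gives

$$\langle h^k,\Lambda u_S^{k+1}\rangle=\beta_k+\Delta_k\le\kappa\tau_k-c\tau_k^2 .$$

Consequently,

$$\langle h,\Lambda u_S^{k+1}\rangle\le\kappa-\big(c-\kappa\|h-h^k/\tau_k\|\big)\tau_k\to-\infty,$$

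a contradiction.

So $\tau_k$ is bounded along $\mathcal N$. By (16) and (17), so are $y_M^k$ and $\Pi v_M^k$, and Proposition 3 applies. □

### 5.2 Maximally monotone mappings

We measure the error at iteration $k$ by

$$E_k=\tau_k+\|\theta_M^k\|+|\Delta_k|+\operatorname{dist}(y_M^k,Y^*)+\operatorname{dist}(y_S^{k+1},Y^*).$$

**Theorem 1** *Let $F$ and $G$ be maximally monotone and let (CQ) hold. For every run of Algorithm 1 satisfying (A1) and (A2), the following holds.*

1. *Every cluster point of $\{y_M^k\}$, and every cluster point of $\{y_S^k\}$, solves (1).*
2. *If $Y^*$ is nonempty and bounded, then $\{y_M^k\}$ and $\{y_S^k\}$ are bounded and $E_k\to0$. If also $Cy^\circ<d$ for some $y^\circ\in\operatorname{ri}\operatorname{dom}F_P$, then $\{u_M^k\}$ and $\{u_S^k\}$ are bounded.*
3. *Suppose that $Y^*$ is nonempty and bounded, and that (A2′) and (EB) hold. Then $\{u_M^k\}$ and $\{u_S^k\}$ are bounded, and*
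$$\#\{k:E_k>\varepsilon\}\le\Gamma_0+\Gamma\log(1/\varepsilon)\qquad\text{for all }\varepsilon\in(0,1].\tag{18}$$
*Here $\Gamma$ depends only on $n,m,p,\|C\|,c,L,\kappa_0$ and the bound on the matrices, while $\Gamma_0$ may depend on the run. In particular, $\sum_kE_k<\infty$ and $\min_{i\le k}E_i=O(e^{-k/\Gamma})$. If $F_P$ is also strongly monotone, then $\{y_M^k\}$ converges R-linearly to the solution.*

*Proof* 1. Let $y_M^k$ or $y_S^{k+1}$ converge along an infinite set $\mathcal N$. In either case (16) holds along $\mathcal N$, by (A2). Proposition 4 gives $\tau_k\to0$, and hence $y_S^{k+1}-y_M^k\to0$, along $\mathcal N$. It also shows that the common limit solves (1).

2\. By (F2), $F_P+N_{S_P}$ is maximally monotone. Its zero set is $Y^*$, so by (F1) its range contains a closed ball of radius $\gamma>0$ about the origin.

Let $a$ range over the finitely many coordinate vectors multiplied by $\pm\gamma$. For each, fix $(y^a,\mu^a)$ with $(a,0)\in\Psi(y^a,\mu^a)$. By (13) and monotonicity,

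$$\langle a,y_M^k-y^a\rangle\le\beta_k-\langle q^k,\mu^a\rangle\le\beta_k+\langle r^k-q^k,\mu^a\rangle\le\kappa\|e^k\|$$

for all large $k$, where we used (4) and item 2 of Proposition 2. Therefore

$$\|y_M^k\|\le\kappa(1+\|e^k\|)\le\kappa(1+\tau_k).$$

Proposition 4 now applies to the whole sequence. It shows that $\{y_M^k\}$ is bounded, that its cluster points lie in $Y^*$, and that $\tau_k,e^k,\Delta_k\to0$. With (3) and (A2), this gives $E_k\to0$ and the boundedness of $\{y_S^k\}$.

If $Cy^\circ<d$, use this point in (17). The resulting bound on $\pi_k$ bounds $\mu_M^k$. It follows that $u_M^k=(-C^\top\mu_M^k,\mu_M^k)$ and $u_S^{k+1}=u_M^k+\delta^k$ are bounded.

3\. Call a constant *structural* if it depends only on the quantities allowed for $\Gamma$. By (A2′), $\|e^k\|\le\kappa\tau_k$ with $\kappa$ structural. Put $\xi^k=(u_S^{k+1},r^k)$. To each $(\bar y,\bar\mu)\in Z^*$ associate

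$$\bar v=-C^\top\bar\mu,\qquad\bar u=(\bar v,\bar\mu),\qquad\bar r=d-C\bar y,\qquad\bar\xi=(\bar u,\bar r).$$

By item 2, (EB) applies to (7) for all $k$ from some $k_0$ on. It provides $(\bar y^k,\bar\mu^k)\in Z^*$ within distance $\kappa\tau_k$ of $(y_M^k,\mu_S^{k+1})$. Since $u_S^{k+1}-\delta^k\in S_D$ and $\|r^k-q^k\|\le\kappa\tau_k$, we obtain

$$\|y_M^k-\bar y^k\|+\|\xi^k-\bar\xi^k\|\le\kappa\tau_k\qquad(k\ge k_0),\tag{19}$$

with $\kappa$ structural.

*Separating functions.* Consider the affine functions

$$\varphi_j(u,r)=\langle e^j,u-u_M^j\rangle+\langle\delta^j_\mu,r-r^j\rangle,$$

which are similar in spirit to the separators of projective splitting [3]. They satisfy $\|\nabla\varphi_j\|\le\kappa\tau_j$ with $\kappa$ structural, and by (6),

$$\varphi_j(\xi^j)=\langle e^j,\delta^j\rangle\ge c\tau_j^2.\tag{20}$$

If $k<j$ have the same type, then (8) and (12) give

$$\varphi_j(\xi^k)=\langle e^j,u_S^{k+1}-u_M^j\rangle+\langle r^j,\mu_M^j\rangle-\langle r^k,\mu_M^j\rangle\le0 .$$

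Next, (5) shows that $\langle e^j,u\rangle=\langle r^j-q^j,\mu\rangle$ for $u\in S_D$. Hence, for every $(\bar y,\bar\mu)\in Z^*$,

$$\begin{aligned}
\varphi_j(\bar\xi)&=\langle r^j-q^j,\bar\mu-\mu_M^j\rangle+\langle\mu_S^{j+1}-\mu_M^j,\bar r-r^j\rangle\\
&=\langle\bar r-q^j,\bar\mu-\mu_M^j\rangle+\langle r^j-\bar r,\bar\mu-\mu_S^{j+1}\rangle\\
&=\langle v_M^j-\bar v,y_M^j-\bar y\rangle+\langle r^j,\bar\mu\rangle+\langle\bar r,\mu_S^{j+1}\rangle\ \ge\ 0 .
\end{aligned}$$

Apply this to $\bar\xi^k$ and use (19). For a structural $\kappa_1\ge1$, we get

$$-\kappa_1\tau_j\tau_k\le\varphi_j(\xi^k)\le0\quad\text{if $k_0\le k<j$ have the same type.}\tag{21}$$

*Counting.* Fix a horizon $t$ and $\varepsilon\in(0,1]$, and let $D_t=2+\max_{k\le t}\|\xi^k\|$. For the indices $k\in[k_0,t]$ of one type with $\tau_k>\varepsilon$, set

$$X^k=\frac{(\xi^k,1)}{\tau_k},\qquad a^k=\frac{(\nabla\varphi_k,\varphi_k(0))}{\tau_k}.$$

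These vectors lie in $\mathbb R^N$ with $N=n+m+2p+1$, and $\langle a^j,X^k\rangle=\varphi_j(\xi^k)/(\tau_j\tau_k)$. Their norms are at most $\kappa D_t/\varepsilon$, because $\varphi_k(0)=\langle e^k,\delta^k\rangle-\langle\nabla\varphi_k,\xi^k\rangle$ and $\{\tau_k\}$ is bounded. By (20) and (21), Lemma 2 applies. Summing over the types gives

$$\#\{k\le t:\tau_k>\varepsilon\}\le\kappa+\Gamma\log(D_t/\varepsilon),\tag{22}$$

where $\Gamma$ is structural and $\kappa$ is independent of $t$ and $\varepsilon$.

*Bounding the dual iterates.* Integrating (22) over $\varepsilon\in(0,1]$ bounds $\sum_{k\le t}\min\{\tau_k,1\}$. As $\{\tau_k\}$ is bounded, it follows that

$$\sum_{k\le t}\tau_k\le\kappa(1+\log D_t).$$

Since $u_M^k$ is a convex combination of $u_S^0,\dots,u_S^k$, induction gives $\|u_S^{k+1}\|\le\|u_S^0\|+\sum_{i\le k}\tau_i$. Also $\{r^k\}$ is bounded, by (4) and item 2. Thus $D_t\le\kappa(1+\log D_t)$, and $\sup_tD_t<\infty$. So the dual iterates are bounded.

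*Conclusion.* The linear functions $\ell_k$ have bounded norms, so $|\Delta_k|\le\kappa\tau_k$. By (3), (A2′) and (19), $E_k\le\kappa\tau_k$ for $k\ge k_0$. Letting $t\to\infty$ in (22) proves (18). Summability follows by integration. The bound on $\min_{i\le k}E_i$ follows by taking $\varepsilon=e^{-(k-\Gamma_0)/\Gamma}$ for $k\ge\Gamma_0$.

Finally, let $F_P$ be $\gamma$-strongly monotone, so that $Y^*=\{\bar y\}$. For $k_0\le k<j$, (13) with $a=0$, (10) and (19) give

$$\gamma\|y_M^j-\bar y\|^2\le\beta_j-\ell_j(\bar u^k)\le\ell_j(u_S^{k+1}-\bar u^k)\le\kappa\tau_k .$$

By (18), $\min_{k_0\le k<j}\tau_k=O(e^{-j/\Gamma})$, which proves R-linear convergence. □

**Remark 1** The hypotheses on the problem in item 2 also ensure that runs exist. With constant or proximal approximations and positive definite matrices, $\hat F_D^k$ is continuous and strongly monotone, so (2) is solvable [4, Theorem 2.3.3].

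Suppose that $v_M^0\in\operatorname{ri}\operatorname{ran}F_P$. Then the polytope $S=S_D\cap\operatorname{conv}\{u_S^0,\dots,u_S^k\}$ meets $\operatorname{ri}\operatorname{dom}F_D$, and $\mathrm{VI}(F_D,S)$ is solvable by (F1) and (F2). This is equivalent to solvability of the master [13, Proposition 4].

Such a starting point exists. By the proof of item 2, the origin is interior to $\operatorname{conv}\operatorname{ran}F_P+C^\top\mathbb R^p_+$. Hence it belongs to $\operatorname{ri}\operatorname{ran}F_P+C^\top\mathbb R^p_+$.

### 5.3 Nonmonotone mappings

**Theorem 2** *Let $F$ and $G$ be outer semicontinuous. For every run of Algorithm 1 satisfying (A1) and (A2), the following holds.*

1. *If $\{\mu_S^k\}$ is bounded, then $\tau_k,\theta_M^k,\Delta_k\to0$, and every cluster point of $\{y_M^k\}$ or $\{y_S^k\}$ solves (1).*
2. *If $F_P$ is locally bounded and $S_P\ne\emptyset$, every cluster point of $\{y_M^k\}$ solves (1). If in addition, for some $y^\circ\in S_P$,*
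$$\inf_{v\in F_P(y)}\frac{\langle v,y-y^\circ\rangle}{\|y\|}\to+\infty\quad\text{as }\|y\|\to\infty,$$
*then $\{y_M^k\}$ and $\{y_S^k\}$ are bounded and $E_k\to0$.*

*Proof* 1. The convex combinations $\mu_M^k$ are bounded, and hence so is $\{u_M^k\}\subset S_D$. Suppose that $\tau_k\ge\varepsilon>0$ for infinitely many indices, which we may take of one type. By (3), (6) and (12), Lemma 1 applies with $a^k=e^k/\tau_k$, $b^k=u_M^k$, $s^k=\delta^k$ and $t_k=\tau_k$. This is a contradiction, so $\tau_k,e^k,\theta_M^k\to0$.

Now (12) gives $\langle r^j,\mu_M^j\rangle\to0$, and (6) gives $\Delta_j\to0$. By (A2), the two primal sequences have the same cluster points. These solve (1), as is seen by passing to the limit in (7) along a subsequence on which $\mu_S^{k+1}$ also converges.

2\. The first assertion is Proposition 3 with $\mathcal L=\mathbb R^{n+m}$. For the second, (11) and (15) give $\langle v_M^k,y_M^k-y^\circ\rangle\le\kappa(1+\|y_M^k\|)$. Coercivity then bounds $\{y_M^k\}$, and Proposition 3 applies to the whole sequence. The conclusion follows from (3) and (A2). □

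**Remark 2** Item 1 contains the convergence statement obtained by combining the three items of [13, Theorem 1]. The hypotheses there include (A1), boundedness of all the iterates, and equicontinuity of $\{F_k^{-1}\}$ and $\{G_k^{-1}\}$ on compact sets in the Hausdorff distance. We check that they imply (A2).

A Hausdorff continuous monotone mapping $T$ is single-valued. Indeed, if $x,x'\in T(w)$, choose $x_t\in T(w+t(x'-x))$ with $x_t\to x$ as $t\downarrow0$. Then $\langle x_t-x',x'-x\rangle\ge0$ forces $x=x'$. Applied to $F_k^{-1}+Q_k$ and $G_k^{-1}+R_k$, this shows that the inverse approximations are single-valued. Therefore $\omega(t)=\sup\{\|y_S^{k+1}-y_M^k\|:\tau_k\le t\}$, with $\sup\emptyset=0$, is bounded and tends to $\omega(0)=0$ as $t\downarrow0$.

### 5.4 Unbounded solution sets

When $Y^*$ is unbounded, the primal iterates need not be bounded. For instance, if $F\equiv0$ and $A=0$, the master may return any $x$. We can still obtain bounded dual iterates and a vanishing KKT residual by rescaling some of the cuts.

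**Algorithm 2 (Rescaled cuts)** Proceed as in Algorithm 1, but build the master from stored points $\tilde u^i$ in place of $u_S^i$, with $\tilde u^0=u_S^0$. Let $\sigma_k=\max_{i\le k}\|\tilde u^i\|$. If

$$\|u_S^{k+1}\|>\sigma_k\qquad\text{and}\qquad\frac{\langle e^k,u_S^{k+1}\rangle}{\|u_S^{k+1}\|}\le\frac{\langle e^k,\delta^k\rangle}{2\tau_k},\tag{23}$$

store $\tilde u^{k+1}=\sigma_ku_S^{k+1}/\|u_S^{k+1}\|$. Otherwise store $\tilde u^{k+1}=u_S^{k+1}$.

Since $\|u_M^k\|\le\sigma_k$, the first inequality in (23) implies $\tau_k>0$.

**Theorem 3** *Let $F$ and $G$ be monotone and $Y^*\ne\emptyset$. For every run of Algorithm 2 satisfying (A1) and (A2′), the dual iterates are bounded, $\tau_k,\theta_M^k,\Delta_k\to0$, and*

$$\operatorname{dist}\big(0,\Psi(y_M^k,\mu_S^{k+1})\big)\to0 .$$

*If $F$ and $G$ are also polyhedral, then $E_k\to0$.*

*Proof* Proposition 1 is unaffected by the modification. Each $\tilde u^{k+1}$ is a nonnegative multiple of $u_S^{k+1}$ and $K$ is a cone, so (10) and Proposition 2 hold with the stored points.

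Fix $(\bar y,\bar\mu)\in Z^*$ and let $\bar u=(-C^\top\bar\mu,\bar\mu)$. For $k<j$ of the same type, (5), (13) with $a=0$, and (12) give

$$-\langle e^j,\bar u\rangle\le\ell_j(\bar u)\le\beta_j\le-\langle e^j,\tilde u^{k+1}\rangle.\tag{24}$$

Suppose that $\sigma_k\to\infty$, and consider the infinitely many indices with $\sigma_{k+1}>\sigma_k$. For these, $\tilde u^{k+1}=u_S^{k+1}$, the norms $\|\tilde u^{k+1}\|$ tend to infinity, and the second inequality in (23) fails. By (6),

$$\langle e^k/\tau_k,\tilde u^{k+1}\rangle>\tfrac c2\|\tilde u^{k+1}\| .$$

Using (A2′), select a subsequence of one type along which $e^k/\tau_k\to a$. The last inequality shows that $\langle a,\tilde u^{k+1}\rangle\to+\infty$. But dividing (24) by $\tau_j$ and letting $j\to\infty$ gives $\langle a,\tilde u^{k+1}\rangle\le\langle a,\bar u\rangle$. This contradiction shows that $\{\tilde u^k\}$ and $\{u_M^k\}$ are bounded.

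Let $s^k=\tilde u^{k+1}-u_M^k$. When rescaling occurs, $\|u_S^{k+1}-\tilde u^{k+1}\|=\|u_S^{k+1}\|-\sigma_k\le\tau_k$. In view of (23), at every iteration

$$\|s^k\|\le2\tau_k,\qquad\langle e^k,s^k\rangle\ge\tfrac12\langle e^k,\delta^k\rangle\ge\tfrac c2\tau_k^2 .$$

With this $s^k$, the application of Lemma 1 in the proof of Theorem 2 gives $\tau_k\to0$. Hence $\{u_S^k\}$ is bounded and $e^k,\theta_M^k\to0$. Then $\Delta_k\to0$ by (6) and (12), and the KKT residual tends to zero by (4) and (7). The last assertion follows from (A2′) and the polyhedral error bound recalled in Section 2. □

### 5.5 Sharpness

Our first example shows that the linear growth in (A2) cannot be dropped from Theorem 1, nor replaced by equicontinuity on compact sets.

**Proposition 5** *There is an instance of (1) with the following properties. The mapping $F_P$ is the Lipschitz gradient of a strictly convex coercive function, and $S_P$ has a Slater point. A run of Algorithm 1 with $F_k=F$, $G_k=G$ and identity matrices satisfies (A1), and its inverse approximations are equicontinuous on compact sets. Yet $\{y_M^k\}$ is constant and infeasible, and $\|y_S^k\|\to\infty$.*

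*Proof* Let $n=p=1$, $m=2$, $F(x)=x$, $A=0$, $B=[-1\ \ 0]$ and $d=-1$. The constraint is $z_1\ge1$.

Set $t_0=1$ and, for $j\ge1$,

$$t_j=2(j+1)t_{j-1},\qquad\zeta^j=(-1,t_j),\qquad a^j=\big(1,\ 1/(2t_{j-1})\big).$$

Then $\langle a^j,\zeta^j\rangle=j$, and $\langle a^j,\zeta^i\rangle\le-1/2$ for $1\le i<j$. With weights $M_j>0$ to be chosen, define

$$H(\zeta)=\zeta+\sum_{j\ge1}M_j\max\{0,\langle a^j,\zeta\rangle-j+1\}\,a^j .$$

The sum is finite on bounded sets, since $\|a^j\|\le2$. Thus $H$ is the gradient of a finite, continuously differentiable, 1-strongly convex function, and $H(0)=0$. Let $G=H^{-1}$. It is the 1-Lipschitz gradient of the conjugate function, which is strictly convex and coercive. Condition (A1) holds, and so does equicontinuity on compact sets, because $F^{-1}$ and $G^{-1}=H$ are continuous.

Put $\theta^{j-1}=\zeta^j+H(\zeta^j)$. This equals $M_ja^j$ plus a vector that involves only $M_1,\dots,M_{j-1}$. We can therefore choose the weights successively so large that

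$$\theta^{j-1}_1\ge1,\qquad\langle\theta^{j-1},\zeta^i\rangle\le0\quad(1\le i<j).\tag{25}$$

We claim that the following is a run:

$$u_M^k=0,\qquad y_M^k=0,\qquad\theta_M^k=\theta^k,\qquad u_S^{k+1}=(0,\zeta^{k+1},0).$$

Indeed, $\hat F_D^k(u_S^{k+1})=(0,0,\theta_1^k-1)$, so $u_S^{k+1}$ solves (2) by (25). The next master has the constraints $\beta\le0$ and $\langle\zeta^i,\theta\rangle+\beta\le0$ for $1\le i\le k+1$. By (25), $(y,\beta,\theta)=(0,0,\theta^{k+1})$ solves it, with multipliers $(1,0,\dots,0)$.

The point $y=0$ is infeasible, and $\|z_S^k\|=\|H(\zeta^k)\|\ge\|\zeta^k\|\to\infty$. □

By Theorem 1, replacing $G_k=G$ in this example by $G_k(z)=G(z)+z-z_M^k$ makes every run converge to the solution.

The logarithmic order in (18) is also sharp. Take $n=m=p=1$, $F$ and $G$ the identity, $A=1$, $B=0$ and $d=-1$. Use constant approximations and unit matrices, start at zero, and select $\theta_M^k=0$. Then $\mu_M^{k+1}=\mu_S^{k+1}=(1+\mu_M^k)/2$, so $\operatorname{dist}(y_M^k,Y^*)=2^{-k}$.

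## 6 Concluding remarks

For maximally monotone problems satisfying (CQ) and having a nonempty bounded solution set, the Benders method of [13] with uniformly regularized constant or proximal approximations needs neither artificial bounds nor a rule for selecting master solutions. The reason is that an earlier cut of the same type bounds the master iterate by the subproblem step, while the cuts together exclude unbounded steps. Proposition 5 shows that this mechanism can fail with exact subproblem data, so the approximations also serve to stabilize the method.

The results have limits. Our bound on $\Gamma$ grows at least exponentially with the dimension. Estimate (18) counts the inaccurate iterations without locating them, and we proved a rate for the whole master sequence only under strong monotonicity. When solutions are not unique, we proved convergence to the solution set, not to a single point. Finally, we do not know whether Theorem 3 remains true without rescaling.
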